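# On the Mean–Variance Optimality of Boosting Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Li argued that, when margins are Gaussian, $\ell_1$ regularized AdaBoost approximately maximizes the average margin and minimizes the margin variance. Their argument needs an infinite sample and fails as the temperature $T$ tends to zero. Under the Gaussian hypothesis we prove a finite-sample theorem that holds simultaneously for all $T\ge0$ and for a general class of convex costs, including those of LogitBoost and LPBoost. With $M$ examples and effective dimension $d$, no ensemble can match the average margin of a boosting solution while reducing its standard deviation by more than a fraction $\varepsilon(d/M)+o(1)$. The function $\varepsilon$ is explicit, satisfies $\varepsilon(\delta)\sim1/\log(1/\delta)$, and is optimal for every $\delta\in(0,1)$. We also show that AdaBoost optimizes the particular cost of Shen and Li up to the sharp threshold $\sigma/T=\sqrt{2\log(M/d)}$, and we prove a version of this result for independent binary weak classifiers.

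## 1 Introduction

Boosting has been studied through its margins since shortly after AdaBoost was introduced [1], [2]. The minimum margin turned out to be a poor guide. Breiman [3] increased it and obtained worse classifiers, and Reyzin and Schapire [4] concluded that the whole margin distribution matters. Gao and Zhou [5] later gave generalization bounds involving its mean and variance.

Shen and Li asked which statistics of this distribution AdaBoost optimizes. Their main theorem [6, Theorem 3.3], which is also the basis of MDBoost [7], says that for Gaussian margins the $\ell_1$ regularized algorithm approximately maximizes $\bar\varrho-\sigma^2/(2T)$. The proof replaces a sample average by a Gaussian integral. It gives no error bound and does not account for the dependence of the ensemble on the sample. They note that it is invalid as $T\to0$, the limit in which AdaBoost becomes LPBoost.

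Several rigorous results are related. For an exactly known Gaussian law, it is classical that risk-averse criteria select mean–variance efficient points [8]. On a sample, divergence-regularized costs have mean–variance expansions when the dual weights stay close to uniform [9], [10]; see also [11]. Here that corresponds to small $\sigma/T$. El Karoui [12] analyzed the quadratic program itself in high dimension, and Liang and Sur [13] found exact asymptotics for the maximum $\ell_1$ margin.

Closest to our method are the Wasserstein bounds for projections of a Gaussian sample due to Montanari and Zhou [14] and Bartl and Mendelson [15]. They limit how far a margin distribution can be from Gaussian. We also need a converse that reaches the extreme tail, because at low temperature a vanishing fraction of the examples can determine the cost. To our knowledge, no earlier work bounds the mean–variance inefficiency of boosting uniformly in the temperature or the loss.

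This paper contributes the following.

1. Under the Gaussian hypothesis, every convex boosting algorithm is mean–variance efficient up to the factor $1-\varepsilon(d/M)$, at every temperature (Theorem 3.1). The covariance of the weak classifiers is arbitrary, and their number may far exceed $M$.
2. The function $\varepsilon$ is optimal. Hard-margin LPBoost attains it, and so does AdaBoost as $T\to0$ (Theorem 4.1).
3. The cost $\bar\varrho-\sigma^2/(2T)$ describes AdaBoost for $\sigma/T$ below $\sqrt{2\log(M/d)}$, and the constant $2$ is optimal (Theorems 3.2 and 4.2).
4. For $N$ independent $\pm1$ weak classifiers, the same range with $d=N$ is valid without a Gaussian hypothesis (Theorem 3.3).

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $x^\downarrow$ for the nonincreasing rearrangement of $x$. For a probability vector $u\in\mathbb R^M$, put $\mathrm{KL}(u)=\sum_iu_i\log(Mu_i)$. The symbol $g$ denotes a standard normal variable, and $\mathbf g,\mathbf h$ denote independent standard normal vectors. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines.

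Section 2 describes the algorithms and the hypothesis. Section 3 proves the main results, Section 4 shows that they are tight, and Section 5 concludes.

## 2 Boosting Algorithms

Given $M$ examples and $N$ real-valued weak classifiers, let $Z_{ij}=y_ih_j(x_i)$. An ensemble is a point $w$ of the probability simplex $\Delta\subset\mathbb R^N$. Its margins, average margin and centered margins are
$$\varrho(w)=Zw,\qquad \bar\varrho(w)=b^\top w,\qquad \tilde\varrho(w)=\varrho(w)-\bar\varrho(w)\mathbf 1,$$
where $b=Z^\top\mathbf 1/M$. AdaBoost$_{\ell1}$ maximizes over $\Delta$ the concave function
$$F_T(w)=-T\log\Big(\frac1M\sum_ie^{-\varrho_i(w)/T}\Big)=\min_u\big\{u^\top\varrho(w)+T\,\mathrm{KL}(u)\big\}.\tag{1}$$
The minimum is over probability vectors; this is the entropy duality used in [6]. Hard-margin LPBoost maximizes $F_0(w)=\min_i\varrho_i(w)$. Note that $F_0\le F_T\le\bar\varrho$.

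**Definition 2.1.** A cost $L:\mathbb R^M\to\mathbb R$ is *admissible* if it is convex, invariant under permutations, and strictly decreasing in the direction $\mathbf 1$. A *boosting solution* is a minimizer over $\Delta$ of $L(\varrho(w))$ for some admissible $L$.

This covers AdaBoost$_{\ell1}$, $\ell_1$ regularized LogitBoost, hard-margin LPBoost, and soft-margin LPBoost with any generalized hinge loss. It also covers AdaBoost-QP [6], which maximizes $\hat Q_T=\bar\varrho-\operatorname{var}(\varrho)/(2T)$. Lower-case $\operatorname{var}$ and $\operatorname{cov}$ denote sample moments.

The Gaussian hypothesis has to be stated with care, as the next observation shows.

**Proposition 2.1.** *Let $Z$ be arbitrary, let $\hat w$ maximize $F_T$ with $T>0$, and let $v_i\propto e^{-\varrho_i(\hat w)/T}$ have average $1$. Then, for all $w\in\Delta$,*
$$\hat Q_T(w)-\hat Q_T(\hat w)\le\tfrac T2\operatorname{var}(v-\log v).$$
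*For any prescribed vector $\varrho(\hat w)$, equality occurs for some class of two weak classifiers.*

*Proof.* Put $z=\varrho(w)-\varrho(\hat w)$. Optimality gives $v^\top z\le0$, that is, $\bar z\le-\operatorname{cov}(v,z)$. Hence the left side is
$$\bar z+\operatorname{cov}(\log v,z)-\frac{\operatorname{var}z}{2T}\le-\operatorname{cov}(v-\log v,z)-\frac{\operatorname{var}z}{2T}.$$
Completing the square gives the bound. For equality, take the columns $\varrho(\hat w)$ and $\varrho(\hat w)+z$, where $z=-T(v-\log v)+t\mathbf 1$ and $t$ is chosen so that $v^\top z=0$. ∎

For a large Gaussian sample with $s=\sigma/T$ fixed, this gap tends to $\frac T2(e^{s^2}-1-s^2)$, while the entire variance term is only $\frac T2s^2$. So it is not enough that the margins of the returned ensemble be Gaussian. The argument of [6] uses the Gaussian formula as a function of $w$, and we adopt the hypothesis in that form.

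**Assumption G.** The rows of $Z$ are independent with law $\mathcal N(\gamma,\Sigma)$, where $\gamma$ and $\Sigma\neq0$ are arbitrary.

We write $\sigma(w)^2=w^\top\Sigma w$, $\sigma_{\max}^2=\max_j\Sigma_{jj}$ and $\sigma_*=e^{-(\log M)^2}\sigma_{\max}$. The last quantity only serves to exclude ensembles whose variance is already negligible.

## 3 Mean–Variance Optimality of Boosting Algorithms

Our bounds involve a dimension and a universal function.

**Definition 3.1 (Effective dimension).** Let $\xi\sim\mathcal N(0,\Sigma)$ be independent of the data. Whenever the set below is nonempty, define its Gaussian width
$$\omega(m,r)=\mathbb E_\xi\max\{\xi^\top w:\ w\in\Delta,\ \bar\varrho(w)\ge m,\ \sigma(w)\le r\}.$$
The effective dimension at $w$ is $d(w)=\omega(\bar\varrho(w),\sigma(w))^2/\sigma(w)^2$.

The function $\omega(m,\cdot)$ is nonnegative, nondecreasing and concave. The widths of a ball and of a finite set give
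$$d(w)\le\min\Big\{\operatorname{rank}\Sigma,\ \frac{2\sigma_{\max}^2\log N}{\sigma(w)^2}\Big\}.\tag{2}$$

**Definition 3.2 (Inefficiency function).** For $p=\mathbb P(g>t)$ let $V(p)=\operatorname{Var}\big((g-t)_+\big)$, with $V(0)=0$ and $V(1)=1$. Set
$$\varepsilon(\delta)=\delta/V^{-1}(\delta)\qquad(0<\delta<1),$$
with $\varepsilon(0)=0$ and $\varepsilon(\delta)=1$ for $\delta\ge1$.

Besides Gaussian concentration, we use two published results.

**Proposition 3.1 (Borell [16]).** *Let $g,g_\rho$ be standard normal and jointly Gaussian with correlation $\rho\in[0,1]$. If $f:\mathbb R\to[0,1]$ and $\mathbb Ef(g)=\mathbb P(g>t)$, then $\mathbb Ef(g)f(g_\rho)\le\mathbb P(g>t,\,g_\rho>t)$.*

**Proposition 3.2 (Gordon; Thrampoulidis, Oymak and Hassibi [17, (16) and (21)]).** *Let $G$ be a standard Gaussian matrix, let $S,U$ be compact, and let $\psi$ be continuous. Put*
$$\Phi=\min_{\theta\in S}\max_{u\in U}\big\{u^\top G\theta+\psi(u)\big\},\qquad \Phi'=\min_{\theta\in S}\max_{u\in U}\big\{\|\theta\|\mathbf g^\top u-\|u\|\mathbf h^\top\theta+\psi(u)\big\}.$$
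*Then $\mathbb P(\Phi<t)\le2\mathbb P(\Phi'\le t)$. If $S,U$ are convex and $\psi$ is concave, then also $\mathbb P(\Phi>t)\le2\mathbb P(\Phi'\ge t)$.*

### 3.1 Connection between the hard margin and Gaussian noise stability

A hard margin raises all low margins to a common level, which changes them by a hinge function. The next lemma shows that the hinge is extremal among monotone contractions.

**Lemma 3.1.** *The function $\varepsilon$ is well defined, continuous, nondecreasing and less than $1$ on $[0,1)$. As $\delta\to0$, $\varepsilon(\delta)\sim1/\log(1/\delta)$. If $f$ is nondecreasing and $1$-Lipschitz, and $v=\operatorname{Var}f(g)$, then*
$$v\le\varepsilon(v)\operatorname{Cov}(g,f(g)).$$

*Proof.* We use the standard identities
$$\operatorname{Var}f(g)=\int_0^1\mathbb Ef'(g)f'(g_\rho)\,d\rho,\qquad \operatorname{Cov}(g,f(g))=\mathbb Ef'(g).$$
The first gives $V(p)=\int_0^1\mathbb P(g>t,g_\rho>t)\,d\rho<p$ for $0<p<1$. The derivative of the integrand with respect to $p$ is $2\mathbb P\big(g>t\sqrt{(1-\rho)/(1+\rho)}\big)$, which is positive and nondecreasing in $p$. So $V$ is a convex increasing bijection of $[0,1]$, and $V(p)/p$ is nondecreasing. As $t\to\infty$, we have $V(p)/p\sim2/t^2$ and $\log(1/V(p))\sim t^2/2$. This proves the claims about $\varepsilon$.

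Now let $p=\mathbb Ef'(g)$. Proposition 3.1 applied to $f'$ gives $v\le V(p)$. Thus $p\ge V^{-1}(v)$, which is the stated inequality. ∎

We need a discrete version. Fix a small $\eta>0$ and let $M\ge M_0(\eta)$. The symbol $o_\eta(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in $M\ge M_0(\eta)$ and in the data. It may depend on the accuracy $\zeta$ in the theorems below.

Let $\mathcal C$ be the cone of nonincreasing vectors in $\mathbf 1^\perp\subset\mathbb R^M$. It is generated by
$$\chi_j=\mathbf 1_{\{1,\dots,j\}}-\tfrac jM\mathbf 1\qquad(1\le j<M),$$
since $u=\sum_j(u_j-u_{j+1})\chi_j$ for $u\in\mathbf 1^\perp$. All inner products $\langle\chi_j,\chi_l\rangle=\min(j,l)-jl/M$ are positive. Hence *any two nonzero vectors of $\mathcal C$ have positive inner product*. We write $j'=\min(j,M-j)$, so that $\|\chi_j\|^2\le j'$.

Let $q\in\mathcal C$ be obtained from $\mathbb E\mathbf g^\downarrow$ by rounding each entry toward zero to a multiple of $\eta$. Then $-q$ is a permutation of $q$. Since $q_1\le\sqrt{2\log M}$, the set $J=\{j:q_j>q_{j+1}\}$ has size $B\le C\sqrt{\log M}/\eta$.

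**Lemma 3.2.** *Let $I$ be uniform on $\{1,\dots,M\}$.*

1. *$\mathbb Ee^{\lambda q_I}\le e^{\lambda^2/2}$ for all $\lambda$, and $q_I$ can be coupled with $g$ so that $\|q_I-g\|_{L^2}\le2\eta$.*
2. *$\langle q,\chi_j\rangle\ge cj'\sqrt{\log(eM/j')}$, and $\sqrt{\log M}\,\|u\|\le C\langle q,u\rangle$ for all $u\in\mathcal C$.*
3. *With probability at least $1-M^{-c\eta^2}$, $|\langle\mathbf g^\downarrow-q,u\rangle|\le C\eta\langle q,u\rangle$ for all $u\in\mathcal C$.*
4. *If $\phi\in\mathcal C$ and $q-\phi\in\mathcal C$, then $\|\phi\|^2\le\big(\varepsilon(\|\phi\|^2/M)+o_\eta(1)\big)\langle q,\phi\rangle$.*

*Proof.* (1) Before rounding, the exponential bound is Jensen's inequality. The law of $q_I$ is symmetric, and rounding toward zero decreases $\cosh(\lambda q_i)$, so the bound persists. The empirical quantile function of $\mathbf g$ converges to the normal quantile function in expected $L^2$ distance. By Jensen's inequality its mean converges too, which gives the coupling.

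(2) The number $\mathbb E\langle\mathbf g^\downarrow,\chi_j\rangle$ is the expected sum of the $j'$ largest entries. This sum is at least the sum of the maxima of $j'$ disjoint groups of size $\lfloor M/j'\rfloor\ge2$. Rounding costs at most $\eta j'$, and the first bound follows. Since $j'\log(eM/j')\ge\log M$, the second bound holds for each $\chi_j$. The triangle inequality extends it to $\mathcal C$.

(3) The function $\langle\mathbf g^\downarrow,\chi_j\rangle$ is $\sqrt{j'}$-Lipschitz. By (2), it differs from its mean by more than $\eta\langle q,\chi_j\rangle$ with probability at most $2\exp(-c\eta^2j'\log(eM/j'))$. Sum over $j$, add the rounding error, and take nonnegative combinations.

(4) Write $\phi=\sum_jc_j\chi_j$, where $0\le c_j\le q_j-q_{j+1}$, and put $v=\|\phi\|^2/M$. We first treat small $v>0$. For $j\le M/2$,
$$\sum_{l\le j}lc_l\le\sum_{i\le j}(q_i-q_{j+1})\le Cj.\tag{3}$$
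To see the last bound, condition on $\mathbf g^\downarrow_{j+1}=z$. The $j$ larger entries are then normals conditioned to exceed $z$, with mean excess at most $1+z_-$. Moreover $\mathbb E(\mathbf g^\downarrow_{j+1})_-\le\frac M{M-j}\mathbb Eg_-\le1$.

For $v<1/4$, split $\phi=\phi^++\phi^0+\phi^-$ according to whether $j\le\sqrt vM$, $j'>\sqrt vM$, or $j\ge M-\sqrt vM$. By (3) and part 2,
$$\|\phi^+\|^2\le2\sum_{j\le\sqrt vM}c_j\sum_{l\le j}lc_l\le\frac{C\langle q,\phi\rangle}{\sqrt{\log(1/v)}}.$$
The same bound holds for $\phi^-$ by symmetry. Part 2 also gives $\|\phi^0\|\le C\langle q,\phi\rangle/(\sqrt vM)^{1/2}$. Multiplying by $\|\phi^0\|\le\|\phi\|=\sqrt{vM}$ yields $\|\phi^0\|^2\le Cv^{1/4}\langle q,\phi\rangle$. Altogether,
$$\|\phi\|^2\le C\langle q,\phi\rangle/\sqrt{\log(1/v)}.\tag{4}$$

Next suppose $v\ge v_0>0$. We have $\phi_i=f(q_i)$ for a nondecreasing $1$-Lipschitz $f$. Put $p=\langle q,\phi\rangle/M$. Then $p\ge v$, because $\langle q-\phi,\phi\rangle\ge0$. By the coupling, $v$ and $p$ are within $C\eta$ of $\operatorname{Var}f(g)$ and $\operatorname{Cov}(g,f(g))$. Lemma 3.1 and the uniform continuity of $\varepsilon$ give $v/p\le\varepsilon(v)+o_\eta(1)/v_0$. Let $v_0$ tend to zero slowly with $\eta$, and use (4) for $v<v_0$. ∎

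### 3.2 Connection between margin distributions and Gaussian width

For $x\in\mathbf 1^\perp$, let $\Pi(x)$ be the convex hull of the permutations of $x$. It contains $0$, and its support function is $u\mapsto\langle x^\downarrow,u^\downarrow\rangle$. Its elements are the centered vectors that are no more dispersed than $x$ in the convex order. Define
$$D_x(\rho)=\operatorname{dist}(\rho q,\Pi(x))\qquad(\rho\ge0).$$
This function is convex and nondecreasing, with $D_x(0)=0$ and $D_{-x}=D_x$. By the Cauchy–Schwarz inequality,
$$\langle x^\downarrow,u\rangle\ge\rho\langle q,u\rangle-D_x(\rho)\|u\|\qquad(u\in\mathcal C).\tag{5}$$

**Lemma 3.3.** *If $y$ is the projection of $\rho q$ onto $\Pi(x)$, then $y$ and $\rho q-y$ are nonnegative combinations of the $\chi_j$ with $j\in J$. Moreover, if $a\ge\varepsilon\big(D_x(\rho_1)^2/(\rho_1^2M)\big)+o_\eta(1)$, with the error term of Lemma 3.2(4), then*
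$$D_x(\rho)\le(\rho/\rho_1)^{1/a}D_x(\rho_1)\qquad(0<\rho\le\rho_1).$$

*Proof.* Put $\phi=\rho q-y$. Then $\langle\phi,y'-y\rangle\le0$ for all $y'\in\Pi(x)$. Taking for $y'$ a transposition of $y$ gives $(\phi_i-\phi_l)(y_i-y_l)\ge0$. For $i<l$ these two factors sum to $\rho(q_i-q_l)\ge0$. So both are nonnegative, and both vanish when $q_i=q_l$. This proves the first claim.

Where $D_x>0$ we have $D_xD_x'=\langle q,\phi\rangle$. Since $D_x(\rho)/\rho$ is nondecreasing, Lemma 3.2(4) applied to $\phi/\rho$ gives $D_x(\rho)\le a\rho D_x'(\rho)$ for $\rho\le\rho_1$. Integrating proves the second claim. ∎

The next lemma describes, from both sides, which margin distributions the ensembles can produce. Part (a) is a relative of the outer bounds in [14], [15], and part (b) is the converse that we need. Let $\mathcal R$ be the set of integer powers of $1+\eta$ in $[\sigma_*/4,4\sigma_{\max}]$.

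**Lemma 3.4.** *Under Assumption G, with probability at least $1-M^{-c\eta^2}$, the following hold for all $r\in\mathcal R$ and all $m\ge-\infty$ such that $\omega(m,r)$ is defined and at most $Mr$.*

*(a) If $w\in\Delta$, $\bar\varrho(w)\ge m$ and $(1-\eta)r\le\sigma(w)\le r$, then*
$$D_{\tilde\varrho(w)}\big((1-C\eta)r\big)\le(1+\eta)\,\omega(m,r).$$

*(b) If $x\in\mathbf 1^\perp$ and $D_x\big((1+C\eta)r\big)\le(1-\eta)\,\omega(m,r)$, then some $w\in\Delta$ has $\bar\varrho(w)\ge m$, $\sigma(w)\le r$ and $\tilde\varrho(w)\in\Pi(x)$.*

*Proof.* We can write $\tilde\varrho(w)=G\Sigma^{1/2}w$, where $G:\mathbb R^N\to\mathbf 1^\perp$ is standard Gaussian and independent of $b$. Condition on $b$, fix $r$, and rescale so that $r=1$. The sets
$$S_m=\{\Sigma^{1/2}w:\ w\in\Delta,\ b^\top w\ge m,\ \sigma(w)\le1\}$$
are nested compact convex subsets of the unit ball.

Cover $[0,M]$ by $[0,1]$ and $O(\eta^{-1}\log M)$ intervals $[(1+\eta)^l,(1+\eta)^{l+1}]$. Fix one interval and consider the nonempty $S_m$ whose width lies in it. Let $S^+$ be the closure of their union and $S^-$ their intersection. Both are Hausdorff limits of members, so their widths $k^\pm$ lie in the same interval. A member of width $k$ therefore satisfies
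$$k^+-1\le(1+\eta)k,\qquad k^-+1\ge(1-\eta)k.\tag{6}$$

Call $(\mathbf g,\mathbf h)$ *good* if the event in Lemma 3.2(3) holds and
$$\Big|\max_{\theta\in S^\pm}\mathbf h^\top\theta-k^\pm\Big|\le\eta\sqrt{\log M}.$$
This fails with probability at most $M^{-c\eta^2}$. By Lemma 3.2(2),
$$(1+\eta\sqrt{\log M})\|u\|\le C\eta\langle q,u\rangle\qquad(u\in\mathcal C).\tag{7}$$

(a) Fix a nonzero $u\in\mathcal C$. Apply the first part of Proposition 3.2 with $S=\{\theta\in S^+:\|\theta\|\ge1-\eta\}$, with $U$ the set of permutations of $u$, and with $\psi=0$. For good $(\mathbf g,\mathbf h)$, (7) gives $\Phi'>(1-C\eta)\langle q,u\rangle-(k^+-1)\|u\|$. So by (6), outside an event of probability $2M^{-c\eta^2}$,
$$\langle(G\theta)^\downarrow,u\rangle\ge(1-C\eta)\langle q,u\rangle-(1+\eta)k\|u\|\qquad(\theta\in S)\tag{8}$$
for the width $k$ of every member.

Take a union bound over the vectors $u=\sum_{j\in J}c_j\chi_j/\langle q,\chi_j\rangle$ whose coefficients are nonnegative multiples of $\eta/B$ with sum at most $1$. There are at most $(C/\eta)^B$ of them. For arbitrary $c_j\ge0$ with sum $1$, round the coefficients down. This increases neither $\|u\|$ nor the left side of (8), and it lowers $\langle q,u\rangle=1$ by at most $\eta$. Hence (8), with a larger $C$, holds on the whole cone generated by $\{\chi_j:j\in J\}$.

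Let $\rho=1-C\eta$, and let $y$ be the projection of $\rho q$ onto $\Pi(G\theta)$. By Lemma 3.3 we may take $u=\rho q-y$ in (8). Its left side then equals $\langle y,u\rangle$, so $\|u\|^2\le(1+\eta)k\|u\|$. This is (a).

(b) Consider the at most $(3/\eta)^B$ vectors $y'=\sum_{j\in J}t_j(q_j-q_{j+1})\chi_j$ with $t_j\in\eta\mathbb Z\cap[0,2]$. For a large constant $C_1$, keep those that satisfy
$$\langle y',u\rangle\ge(1+C_1\eta)\langle q,u\rangle-(k^-+1)\|u\|\qquad(u\in\mathcal C).\tag{9}$$
For such a vector, apply the second part of Proposition 3.2 with $S=S^-$, with $U$ the unit ball of $\mathbf 1^\perp$, and with $\psi(u)=-\langle y',u^\downarrow\rangle$. Then $\Phi=\operatorname{dist}(GS^-,\Pi(y'))$.

For good $(\mathbf g,\mathbf h)$, choose $\theta\in S^-$ to maximize $\mathbf h^\top\theta$. By (9) and (7), the expression defining $\Phi'$ is at most
$$(C-C_1)\eta\langle q,u^\downarrow\rangle+(1+\eta\sqrt{\log M})\|u\|\le0$$
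for every $u\in U$. Letting $t\downarrow0$ in Proposition 3.2 shows that $GS^-$ meets $\Pi(y')$, except with probability $2M^{-c\eta^2}$.

Now let $x$ be as in (b), take $\rho=1+(C_1+1)\eta$, and let $y$ be the projection of $\rho q$ onto $\Pi(x)$. By Lemma 3.3, $y=\sum_{j\in J}t_j(q_j-q_{j+1})\chi_j$ with $0\le t_j\le\rho$. Round each $t_j$ down to obtain $y'$. Since $y-y'\in\mathcal C$, comparing support functions gives $\Pi(y')\subset\Pi(y)\subset\Pi(x)$. For $u\in\mathcal C$,
$$\langle y',u\rangle\ge\langle y,u\rangle-\eta\langle q,u\rangle\ge(\rho-\eta)\langle q,u\rangle-(1-\eta)k\|u\|.$$
By (6), $y'$ satisfies (9). Since $S^-\subset S_m$, this proves (b).

The total number of radii, intervals and net points is $\exp(O_\eta(\sqrt{\log M}))$. For $M\ge M_0(\eta)$, the union bound therefore only changes $c$. ∎

### 3.3 Every convex boosting algorithm nearly minimizes the margin variance for its average margin

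We can now prove the main result.

**Theorem 3.1.** *For every $\zeta\in(0,1)$ there are $c_\zeta>0$ and $M_\zeta$, independent of $N$, $\gamma$ and $\Sigma$, with the following property. Under Assumption G with $M\ge M_\zeta$, with probability at least $1-M^{-c_\zeta}$, every boosting solution $\hat w$ with $\sigma(\hat w)\ge\sigma_*$ and every $w\in\Delta$ satisfy*
$$\bar\varrho(w)\ge\bar\varrho(\hat w)\quad\Longrightarrow\quad\sigma(w)\ge\Big(1-\varepsilon\Big(\frac{d(\hat w)}M\Big)-\zeta\Big)\sigma(\hat w).\tag{10}$$

*Proof.* Take $\eta$ small in terms of $\zeta$ and work on the event of Lemma 3.4. Suppose that (10) fails, and rescale so that $\sigma(\hat w)=1$. Put
$$m=\bar\varrho(\hat w),\qquad x=\tilde\varrho(\hat w),\qquad k=\omega(m,1),\qquad a=\varepsilon(k^2/M)+\zeta.$$
Some $w$ has $\bar\varrho(w)\ge m$ and $\sigma(w)<1-a$. In particular $a<1$ and $k<\sqrt M$. The function $\omega(m,\cdot)$ is concave and nonnegative on $[1-a,\infty)$, so
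$$\omega(m,1-t)\ge k(1-t/a),\qquad\omega(m,1+t)\le k(1+t/a)\qquad(0\le t\le a).\tag{11}$$

We first construct an ensemble that dominates $\hat w$. Apply Lemma 3.4(a) with a grid radius in $[1,1+\eta]$. With (11), this gives $D_x(\rho_1)\le(1+o_\eta(1))k$ for $\rho_1=1-C\eta$. Since $\varepsilon$ is uniformly continuous, Lemma 3.3 applies with exponent $1/a'$, where $a'=a-\zeta/2$. Thus
$$D_x(\rho)\le(\rho/\rho_1)^{1/a'}D_x(\rho_1)\le(1+o_\eta(1))\,k\rho^{1/a'}\qquad(0<\rho\le\rho_1).\tag{12}$$
The first inequality shows that $x\ne0$, because $D_0(\rho)=\rho\|q\|$ is linear and $a'<1$.

Take $t=\zeta^3/8$. We have $a'\ge\zeta/2$ and $1/a'-1/a\ge\zeta/2$, so
$$(1-t)^{1/a'}\le1-\frac t{a'}+\frac{t^2}{2a'^2}\le1-\frac ta-\frac{t\zeta}4.$$
Choose a grid radius $r\in[1-t,(1-t)(1+\eta)]$ and put $\rho=(1+C\eta)r/(1-\eta)=1-t+o_\eta(1)$. For small $\eta$, (11) and (12) give $D_x(\rho)\le k(1-t/a)\le\omega(m,r)$. Equivalently,
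$$D_{(1-\eta)x}\big((1+C\eta)r\big)\le(1-\eta)\,\omega(m,r).$$
Lemma 3.4(b) now provides $w'\in\Delta$ with
$$\bar\varrho(w')\ge m,\qquad\tilde\varrho(w')\in(1-\eta)\Pi(x).\tag{13}$$

We next show that this contradicts optimality. The admissible cost $L$ minimized by $\hat w$ has a subgradient $-u$ at $\varrho(\hat w)$ such that $\hat w$ maximizes $u^\top\varrho(\cdot)$ on $\Delta$. Strict decrease along $\mathbf 1$ gives $\mathbf 1^\top u>0$, and we rescale $L$ so that $\mathbf 1^\top u=1$. Permutation invariance and the subgradient inequality give $u^\top x=\min_{y\in\Pi(x)}u^\top y$.

If $u$ is not constant, this minimum is negative, since nonzero vectors of $\mathcal C$ have positive inner product. Then (13) gives
$$u^\top\varrho(w')\ge m+(1-\eta)u^\top x>u^\top\varrho(\hat w),$$
a contradiction.

If $u$ is constant, then $\hat w$ maximizes $\bar\varrho$, and hence so does $w$. Almost surely, $b_j=b_l$ only when columns $j$ and $l$ of $\Sigma^{1/2}$ coincide. Thus $\sigma(w)=\sigma(\hat w)$, again a contradiction. ∎

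A single event covers all costs, so the loss and the temperature may be chosen after seeing the data. By (2), the inefficiency tends to zero when $N=o(M)$. It also tends to zero when $\log N=o(M)$ and $\sigma(\hat w)/\sigma_{\max}$ is bounded below. In these regimes even the maximizer of the minimum margin is asymptotically mean–variance efficient.

The theorem also locates the solution. Let $w^\circ$ minimize $\sigma$ subject to $\bar\varrho\ge\bar\varrho(\hat w)$. The optimality condition for $w^\circ$ gives
$$\sigma(\hat w-w^\circ)^2\le\sigma(\hat w)^2-\sigma(w^\circ)^2\le2\big(\varepsilon(d(\hat w)/M)+\zeta\big)\sigma(\hat w)^2.$$

Finally, suppose that $N\le\delta M$ with $\delta<1$. With probability tending to one, the singular values of $G/\sqrt M$ lie within $\sqrt\delta+o(1)$ of $1$ [18]. So (10) also holds for the standard deviation of the training margins, with $\varepsilon(\delta)+2\sqrt\delta$ in place of $\varepsilon(d(\hat w)/M)$.

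### 3.4 AdaBoost$_{\ell1}$ optimizes the mean–variance cost above a critical temperature

Theorem 3.1 does not say which efficient ensemble is selected. According to [6], it should be a maximizer $w_T$ of
$$Q_T(w)=\bar\varrho(w)-\frac{\sigma(w)^2}{2T}.$$
Put $\sigma_T=\sigma(w_T)$ and $d_T=\max\{1,\ \omega(-\infty,2\sigma_T)^2/(2\sigma_T)^2\}\le N$.

For a single fixed $w$, the sum in (1) is the partition function of Derrida's random energy model [19]. The Gaussian integral describes it up to $\sigma/T=\sqrt{2\log M}$. We show that optimizing over $w$ replaces $M$ by $M/d_T$.

**Theorem 3.2.** *For every $\zeta\in(0,1/2)$ there are $\delta_\zeta,c_\zeta>0$ and $M_\zeta$ such that, under Assumption G with $M\ge M_\zeta$, the following holds with probability at least $1-M^{-c_\zeta}$. For every $T>0$ with*
$$\sigma_T\ge\sigma_*,\qquad d_T\le\delta_\zeta M,\qquad\sigma_T/T\le(1-\zeta)\sqrt{2\log(M/d_T)},$$
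*every maximizer $\hat w$ of $F_T$ satisfies*
$$Q_T(w_T)-Q_T(\hat w)\le\zeta^2\frac{\sigma_T^2}{2T},\qquad\sigma(\hat w-w_T)\le\zeta\sigma_T.$$

*Proof.* Work on the event of Lemma 3.4. Rescale so that $\sigma_T=1$, and write $s=1/T$ and $d=d_T$. In this proof, $o(1)$ is a quantity made uniformly small by taking first a number $\lambda_0$ large, and then $\eta$ and $\delta_\zeta$ small.

We claim that for $0<\lambda\le\sqrt{2\log(M/d)}$ there is a nonincreasing probability vector $u$ with
$$\langle q,u\rangle\ge(1-o(1))\lambda,\qquad\mathrm{KL}(u)\le(1+o(1))\frac{\lambda^2}2,\qquad\sqrt d\,\|u-\mathbf 1/M\|=o(1)\lambda.\tag{14}$$

For $\lambda>\lambda_0$, take $u$ uniform on the first $j=\lceil Me^{-\lambda^2/2}\rceil$ coordinates. Then $d\le j\le2Me^{-\lambda^2/2}$, so $\mathrm{KL}(u)\le\lambda^2/2$ and $\sqrt d\,\|u-\mathbf 1/M\|\le1$. As in Lemma 3.2(2), $\langle q,u\rangle+\eta$ is at least the expected maximum of $\lfloor M/j\rfloor$ normals, which is $(1-o(1))\lambda$.

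For $\lambda\le\lambda_0$, take $u_i\propto e^{\lambda q_i}$ and put $K(\lambda)=\log\mathbb Ee^{\lambda q_I}$. We have $K(0)=K'(0)=0$. By Lemma 3.2(1), $K''\to1$ uniformly on $[0,\lambda_0]$ as $\eta\to0$. The claim follows from
$$\langle q,u\rangle=K'(\lambda),\qquad\mathrm{KL}(u)=\lambda K'(\lambda)-K(\lambda),\qquad M\|u-\mathbf 1/M\|^2\le e^{2\lambda^2}-1.$$

Now let $|\sigma(w)-1|\le\zeta$, and use (14) with $\lambda=s\sigma(w)$. Apply Lemma 3.4(a) with $m=-\infty$, and then (5) to $-\tilde\varrho(w)$ and $u-\mathbf 1/M$. This gives
$$\langle(-\tilde\varrho(w))^\downarrow,u\rangle\ge(1-o(1))\,s\sigma(w)^2.$$
Inserting the corresponding permutation of $u$ in (1), we obtain
$$F_T(w)\le Q_T(w)+o(1)s\qquad\text{whenever }|\sigma(w)-1|\le\zeta.\tag{15}$$

Next apply Lemma 3.4(b) with $m=\bar\varrho(w_T)$, a grid radius $r\in[1,1+\eta]$, and $x=(1+C\eta)rq$. By convexity and Lemma 3.2(1), the resulting ensemble $w'$ satisfies
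$$\min\{F_T(w'),Q_T(w')\}\ge Q_T(w_T)-o(1)s.\tag{16}$$
Also, since $w_T$ maximizes the quadratic $Q_T$ on a convex set,
$$Q_T(w_T)-Q_T(w)\ge\tfrac s2\,\sigma(w-w_T)^2\qquad(w\in\Delta).\tag{17}$$

Suppose that $Q_T(w_T)-Q_T(\hat w)>\zeta^2s/2$. By (16), some $w$ on the segment from $w'$ to $\hat w$ has $Q_T(w_T)-Q_T(w)=\zeta^2s/2$. By (17), the bound (15) applies to $w$. Together with (16), it gives $F_T(w)<F_T(w')\le F_T(\hat w)$, contradicting the concavity of $F_T$. This proves the first assertion, and (17) gives the second. ∎

### 3.5 The Gaussian hypothesis is not needed for independent binary weak classifiers

Shen and Li motivate their hypothesis by the central limit theorem for independent $\pm1$ weak classifiers [6, Lemma 3.1]. That theorem does not control exponential averages, so we treat this model directly.

Let the $Z_{ij}\in\{\pm1\}$ be independent, with $\mathbb EZ_{ij}=\gamma_j$ and $|\gamma_j|\le\gamma_*$ for a fixed $\gamma_*<1$. Then $\sigma(w)^2=\sum_j(1-\gamma_j^2)w_j^2$. Let $w^0$ maximize $Q^0_T(w)=\gamma^\top w-\sigma(w)^2/(2T)$ over $\Delta$.

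**Theorem 3.3.** *Fix $\zeta\in(0,1)$. Let $M\to\infty$, with $N$, $T$ and $\gamma$ varying so that*
$$N/M\to0,\qquad\|w^0\|_\infty/T\to0,\qquad\zeta\le\sigma(w^0)/T\le(1-\zeta)\sqrt{2\log(M/N)}.$$
*Then every maximizer $\hat w$ of $F_T$ satisfies, in probability,*
$$\sigma(\hat w-w^0)=o(\sigma(w^0)),\qquad Q^0_T(w^0)-Q^0_T(\hat w)=o(\sigma(w^0)^2/T).$$

*Proof.* Constants here may depend on $\gamma_*$ and $\zeta$. Use the variable $v=w/T$, and put $v^0=w^0/T$, $s=\sigma(v^0)$ and $\nu=\|v^0\|_\infty$. For a row $z$ of $Z$, let
$$\Lambda(v)=\log\mathbb Ee^{-v^\top z}=\sum_j\Lambda_j(v_j).$$
Then $\Lambda_j'(t)=\tanh(t-\alpha_j)$ with $\alpha_j=\operatorname{artanh}\gamma_j$. We have $|\Lambda_j'''|\le1$, and $\Lambda_j''\ge c$ on $[0,2]$. The quadratic Taylor polynomial of $\Lambda$ is $\Lambda^0(v)=-Q^0_T(Tv)/T$.

*The population minimizer.* Let $v^*$ minimize $\Lambda$ on $\Delta/T$. The KKT conditions give numbers $\beta,\beta_0$ with
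$$v^*_j=(\alpha_j-\beta)_+,\qquad v^0_j=(\gamma_j-\beta_0)_+/(1-\gamma_j^2).$$
On the support of $v^0$ we have $\gamma_j\ge\max_l\gamma_l-\nu$, and hence $v_j^*\ge\|v^*\|_\infty-C\nu$. Since $v^*$ and $v^0$ have the same sum, $\|v^*\|_\infty\le(C+1)\nu$. Strong convexity and the two optimality conditions give
$$c\|v^*-v^0\|^2\le\langle\nabla\Lambda(v^0)-\nabla\Lambda^0(v^0),\,v^0-v^*\rangle\le\nu\|v^0\|\,\|v^*-v^0\|.$$
Thus $\|v^*-v^0\|=o(s)$.

*A moment bound.* Let $v\in\Delta/T$ with $\|v-v^*\|\le1$, and put $Y_v=e^{-v^\top z-\Lambda(v)}$, so that $\mathbb EY_v=1$. On $[0,2v_j]$ we have $\Lambda_j''\le1-\gamma_j^2+\min(1,2v_j)$. Therefore
$$\log\mathbb EY_v^{1+\zeta}\le\frac{\zeta(1+\zeta)}2\Big(\sigma(v)^2+\sum_jv_j^2\min(1,2v_j)\Big).$$
Coordinates with $v_j\le2\|v^*\|_\infty$ contribute $o(\|v\|^2)$ to the sum. The others satisfy $v_j\le2(v_j-v_j^*)$ and contribute at most $4$. Also $\sigma(v)\le(1+o(1))s+1$ and $(1+\zeta)(1-\zeta)^2<1-\zeta$. So for large $M$,
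$$\mathbb EY_v^{1+\zeta}\le A:=(M/N)^{\zeta(1-\zeta)}.$$

*The sample.* We use the relative Vapnik–Chervonenkis inequality [20] for half-spaces $H\subset\mathbb R^N$. Except with probability $4(2eM/(N+1))^{N+1}e^{-\kappa M/4}$, every such $H$ has empirical mass at least $\mathbb P(H)-\sqrt{\kappa\mathbb P(H)}$. For $\kappa=(N/M)^{1-\zeta/2}$ the exceptional probability tends to zero.

Each set $\{Y_v>t\}$ is a half-space of probability at most $At^{-1-\zeta}$. Hence the sample mean $\bar Y_v$ satisfies, uniformly for $\|v-v^*\|\le1$,
$$1-\bar Y_v\le\int_0^\infty\min\big\{At^{-1-\zeta},\ (\kappa At^{-1-\zeta})^{1/2}\big\}\,dt\le C(A\kappa^\zeta)^{1/(1+\zeta)}\to0.$$
The variable $\bar Y_{v^*}$ is nonnegative with mean $1$, so this lower bound also forces $\bar Y_{v^*}\to1$ in probability.

The point $\hat v=\hat w/T$ minimizes the convex function $\hat\Lambda(v)=\Lambda(v)+\log\bar Y_v$. We have shown that $\hat\Lambda(v^*)=\Lambda(v^*)+o(1)$ and that
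$$\hat\Lambda(v)\ge\Lambda(v)-o(1)\ge\Lambda(v^*)+c\|v-v^*\|^2-o(1)\qquad(\|v-v^*\|\le1).$$
Convexity gives $\|\hat v-v^*\|\to0$, and then $\Lambda(\hat v)\le\Lambda(v^0)+o(1)$. Since $s\ge\zeta$, the first assertion follows. The second follows because $|\Lambda(v)-\Lambda^0(v)|\le\|v\|_\infty\|v\|^2=o(s^2)$ at both $\hat v$ and $v^0$. ∎

## 4 Tightness of the Bounds

Both examples use independent standard normal vectors $\mathbf g,\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^M$. For fixed $M$ and $n\to\infty$, the convex hull of the $\mathbf v_j/\sqrt{2\log n}$ converges in probability to the unit ball. Indeed, its radius and its support function in each unit direction tend to $1$.

Given radii $R=R_M$, put $\lambda=R/\sqrt{2\log n}$. We choose $n=n_M$ so large that $\lambda\to0$ and $\operatorname{conv}\{\lambda\mathbf v_j\}$ is within Hausdorff distance $o(1)$ of the ball of radius $R$. In this section, all estimates hold with probability tending to one as $M\to\infty$.

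### 4.1 LPBoost attains the inefficiency function

**Theorem 4.1.** *Let $0<\delta<1$ and $0<\zeta<\varepsilon(\delta)$, and let $T=T_M\ge0$ tend to zero. There are base classes satisfying Assumption G for which every maximizer $\hat w$ of $F_T$ has $d(\hat w)\le(\delta+o(1))M$, while some $w\in\Delta$ has*
$$\bar\varrho(w)>\bar\varrho(\hat w),\qquad\sigma(w)=\big(1-\varepsilon(\delta)+\zeta+o(1)\big)\sigma(\hat w).$$

*Proof.* Let $p=V^{-1}(\delta)$, and choose $\kappa$ with $\mathbb P(g<\kappa)=p$. Put $\phi_i=(\kappa-\mathbf g_i)_+$, $m_1=\mathbb E\phi_i$ and $m_2=\mathbb E\phi_i^2$. Then
$$m_2-m_1^2=\delta=\varepsilon(\delta)p,\qquad\mathbb E\mathbf g_i\phi_i=-p,\qquad\kappa m_1=m_2-p.\tag{18}$$
Let $r_0=1-\varepsilon(\delta)+\zeta$, $\nu=\zeta p/(2m_1)$ and $R=\sqrt{Mm_2}$. Take as the columns of $Z$ the vector $(m_1+\nu)\mathbf 1+r_0\mathbf g$ and the $n$ vectors $\mathbf g+\lambda\mathbf v_j$. An ensemble with total weight $a$ on the last $n$ columns has margins
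$$\varrho=(1-a)(m_1+\nu)\mathbf 1+r\mathbf g+z,\qquad r=1-(1-a)(1-r_0),\qquad\|z\|\le aR+o(1).$$

For each fixed $\kappa'<\kappa$, the vector $(\kappa'\mathbf 1-\mathbf g)_+$ lies in the ball of radius $R$. Taking $a=1$ and $z$ close to this vector shows that $F_T(\hat w)\ge\kappa-o(1)$.

For an upper bound, insert $u=\phi/\mathbf 1^\top\phi$ in (1). Here $\mathrm{KL}(u)\le\log(M\|u\|^2)=O(1)$. By (18) and the law of large numbers, uniformly in $w$,
$$m_1F_T(w)\le m_1\kappa-(1-a)\frac{\zeta p}2-\Big(am_2-\frac{\phi^\top z}M\Big)+o(1).$$
The last bracket is at least $-o(1)$ by the Cauchy–Schwarz inequality. So at $\hat w$ we have $a\to1$ and $\phi^\top z/M\to m_2$, whence $\|z-\phi\|^2=o(M)$. It follows that $\bar\varrho(\hat w)\to m_1$ and $\sigma(\hat w)\to1$. The first weak classifier has average margin $m_1+\nu+o(1)$ and standard deviation $r_0$, as required.

It remains to bound $d(\hat w)$. In Definition 3.1 we can write $\xi^\top w=rh_0+\lambda\sum_jw_jh_j$, where $h_0,\dots,h_n$ are fresh standard normals and $w_j$ is the weight of $\mathbf g+\lambda\mathbf v_j$. Put
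$$h_j'=\frac{\mathbf 1^\top\mathbf v_j}{\sqrt M},\qquad\alpha=\frac\lambda{\sqrt M}\sum_jw_jh_j,\qquad\beta=\frac\lambda{\sqrt M}\sum_jw_jh_j'.$$
Since $\max_j(h_j^2+h_j'^2)\sim2\log n$, we have $\alpha^2+\beta^2\le a^2m_2+o(1)$. The constraint $\bar\varrho(w)\ge m_1-o(1)$ gives $\beta\ge am_1-(1-a)\nu-o(1)$. Using $\beta^2\ge2am_1\beta-a^2m_1^2$ and $\zeta p<\delta$, we obtain
$$\alpha^2\le a^2\delta+a(1-a)\zeta p+o(1)\le\delta+o(1).$$
So the maximum of $\xi^\top w$ under this constraint is at most $\sqrt{(\delta+o(1))M}$. Given the data, this maximum is an $O(1)$-Lipschitz function of $(h_0,\dots,h_n)$. By concentration, its conditional mean obeys the same bound. ∎

Since $\zeta$ is arbitrary, $\varepsilon$ is the smallest continuous nondecreasing function for which Theorem 3.1 holds. In this worst-case sense, no admissible cost is less efficient than the hard margin.

### 4.2 AdaBoost$_{\ell1}$ can miss the mean–variance optimum below the critical temperature

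**Theorem 4.2.** *Fix $\zeta\in(0,1)$ and let $1\le d=o(M)$. There are base classes satisfying Assumption G and temperatures $T$ such that $d_T\asymp d$,*
$$\sigma_T/T=(1+\zeta+o(1))\sqrt{2\log(M/d_T)},$$
*and every maximizer $\hat w$ of $F_T$ has $\sigma(\hat w)\ge2\sigma_T$.*

*Proof.* Put $\tau=\sqrt{2\log(M/d)}$, $s=(1+\zeta)\tau$, $T=1/s$, $A=7/\zeta$ and $R=\sqrt d$. Take the columns $r(s\mathbf 1+\mathbf g)+\lambda\mathbf v_j$ for $r\in\{1,A\}$ and $j\le n$. The margin vectors are then $r(s\mathbf 1+\mathbf g)+z$, with $r\in[1,A]$ and $z\in\operatorname{conv}\{\lambda\mathbf v_j\}$.

Uniformly, $\sigma=r+o(1)$ and $Q_T=s(r-r^2/2+o(1))$. Hence $\sigma_T\to1$. The width $\omega(-\infty,2\sigma_T)$ lies between $(1-o(1))\sqrt d$ and $\sqrt d+A$, so $d_T\asymp d$.

The vector $z=A(-\tau\mathbf 1-\mathbf g)_+$ satisfies $\mathbb E\|z\|^2=o(Me^{-\tau^2/2})=o(d)$, so it lies in the ball of radius $R$. Taking $r=A$ gives an ensemble with
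$$F_T\ge F_0\ge A(s-\tau)-o(1)=7\tau-o(1).$$
Every ensemble with $r\le3$ has $F_T\le\bar\varrho\le6\tau+o(1)$. Thus $\sigma(\hat w)\ge3$. ∎

## 5 Discussion and Conclusion

The theorem of Shen and Li contains two claims with different ranges of validity. The first is that boosting returns a mean–variance efficient ensemble. Under the Gaussian hypothesis this holds for every admissible cost and every temperature, including $T=0$, and the exact worst-case loss is $\varepsilon(d/M)$. The second is that mean and variance are traded at the rate $1/(2T)$. This holds for $\sigma/T$ below $\sqrt{2\log(M/d)}$ and can fail beyond it.

The results concern exact minimizers of the regularized costs, and do not cover the iterates of stage-wise AdaBoost. We have not optimized $M_\zeta$ or $c_\zeta$. The extremal examples use very many weak classifiers, so they establish optimality in terms of the effective dimension rather than $N$. For binary weak classifiers we have treated only independent errors above the critical temperature. Extending Theorem 3.1 to correlated binary weak classifiers remains open.
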